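# Sparse Linear CDEs at Finite Width: Exact Emulation of Dense Models and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a sparse linear controlled differential equation (CDE) must be to reproduce every dense one of width $n$, exactly and on all inputs. The answer depends on the number of input channels $d$. Fix $0<\epsilon<1$, and give a model of width $N$ independent random masks with $N^\epsilon$ entries per row on average. For fixed $d$, width $N=\Theta(n^{2/(1+\epsilon)})$ is necessary and sufficient with high probability. Random sparsity therefore costs only a constant factor in parameters, depending on $d$ and $\epsilon$. For $d=n$, and weights with bounded root-mean-square row norms, the required width rises to $\Theta(n^{1/\epsilon})$. Under the same two assumptions, the best masks with at most $N^\epsilon$ entries in each row need width $n^{1/\sqrt{\epsilon}+O(1)}$, and those with a fixed number $k\ge2$ of entries in each row need width $n^{\Theta(\log n)}$.

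## 1 Introduction

Structured Linear CDEs (SLiCEs) lower the cost of a dense linear CDE by restricting its state-transition matrices. Walker, Yang, Muça Cirone, Salvi and Lyons [1] proved that several such restrictions preserve the maximal probabilistic expressivity of dense matrices [2]. One of them is the sparse SLiCE (S-SLiCE), which draws a Bernoulli mask for each channel and trains the surviving weights. Their theorem concerns a fixed number of channels, a compact set of paths, and a width tending to infinity. They leave expressivity at finite width as an open problem.

We measure finite-width expressivity by the largest dense models that a sparse one can reproduce. With few channels, their theorem has an exact counterpart at the optimal parameter count. Each unit sees about $N^\epsilon$ others per channel, yet the model reproduces all dense models of width up to order $N^{(1+\epsilon)/2}$. With many channels and bounded weights, this fails. In particular, when the number of channels equals the width, as in the cost comparison of [1, Table 1], the reachable width drops to order $N^\epsilon$. A block-diagonal SLiCE with the same parameter count achieves that using one block.

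**Contributions**

1. For a fixed number of channels, one draw of the masks emulates, with high probability, every dense model with up to a constant fraction as many parameters (Theorem 4.1). This is optimal up to the constant (Theorem 4.2).
2. For weights of bounded scale, random masks emulate all dense models only up to width $\Theta(N^\epsilon)$ once the number of channels exceeds a constant multiple of $N^\epsilon$ (Theorem 4.3). When $d\gg N^{2-2\epsilon}$, no restriction on the weights is needed (Theorem 4.2).
3. For weights of bounded scale and arbitrary masks with a per-row budget, we give upper and lower bounds on the width. For $d=n$ and a constant budget, they yield a quasi-polynomial separation from dense models that is tight up to the constant in the exponent (Theorem 4.4 and Corollary 4.5).

**Related work**

Berndt et al. [3] extend the universality of SLiCEs to path-valued outputs and generative models, and give a finite-width lower bound for diagonal models. The closest result on random masks is by Gadhikar, Mukherjee and Burkholz [4]. They represent feed-forward networks exactly on Bernoulli masks of density $p$, widening the layers by a factor at least of order $1/p$ for small $p$. In our setting there is one recurrent layer, and the parameter overhead stays bounded as $p\to0$.

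Terzić et al. [5] show that one input-dependent non-zero entry per column suffices to emulate an $n$-state finite automaton at width $n$. Our targets have continuous state. Peng et al. [6] and Merrill et al. [7] simulate finite and weighted automata by buffering a block of tokens and applying its product, using several layers with non-linear lookups. We borrow the idea of working block by block and implement it linearly, inside a random graph.

The proofs use several other known ideas: Kashin subspaces [9] as erasure-robust frames [10], the rank method for iterated matrix products [11], bounded-coefficient lower bounds [12], tensor products as a measure of correlation between matrix tuples [13], trace comparison for random lifts [14], and the net proof of restricted isometry [15].

## 2 Background

### 2.1 Linear controlled differential equations

Let $\omega:[0,T]\to\mathbb R^d$, with $d\ge2$, be a continuous path of bounded variation whose first channel is time. A tuple $A=(A^1,\dots,A^d)$ of real $n\times n$ matrices defines a linear CDE of *width* $n$,
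$$\mathrm dh_t=\sum_{a=1}^dA^ah_t\,\mathrm d\omega^a_t,\qquad h_t=\Phi^A_t(\omega)h_0 .$$
For a word $w=a_1\cdots a_m$ over $[d]=\{1,\dots,d\}$, write $A_w=A^{a_1}\cdots A^{a_m}$, with $A_\emptyset=I$. These matrices are the coefficients of $\Phi^A_t(\omega)$ in its expansion in the signature of $\omega$. We call $A$ *normalised* if every $A^a$ has operator norm at most one, and *orthogonal* if every $A^a$ is orthogonal.

### 2.2 Sparse SLiCEs

A *mask* is a subset of $[N]^2$, identified with its $0/1$ matrix. A tuple $S$ of width $N$ is *supported on* $G=(G^1,\dots,G^d)$ if $S^a_{vu}=0$ whenever $(v,u)\notin G^a$. We view $(v,u)\in G^a$ as an *$a$-edge from $u$ to $v$*.

*Bernoulli masks* are those of [1]. For a fixed $0<\epsilon<1$, each entry of each mask is present independently with probability $p=k/N$, where $k=N^\epsilon$. All statements about Bernoulli masks assume $2\le d\le N^2$. "With high probability" means with probability tending to one as $N\to\infty$.

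## 3 Expressivity at finite width

### 3.1 Emulation

**Definition 3.1 (Emulation).** A tuple $S$ of width $N$ *emulates* a target $A$ of width $n$ if there are $L\in\mathbb R^{n\times N}$ and $R\in\mathbb R^{N\times n}$ such that
$$LS_wR=A_w\quad\text{for every word }w.\tag{1}$$

Here $R$ sets the initial state and $L$ is a linear readout. The empty word forces $N\ge n$.

As is classical [8], (1) is equivalent to $L\Phi^S_t(\omega)R=\Phi^A_t(\omega)$ for all $\omega$ and $t$. One direction is the signature expansion. For the other, take a piecewise linear path with velocities $(1,x_j)$ and durations $t_j$, differentiate once in each $t_j$ at zero, and compare coefficients in the $x_j$. Condition (1) also gives exact agreement, at every sequence length, under the first-order discretisation used in [1].

### 3.2 Scale and capacity

**Definition 3.2 (Scale).** The *scale* of $S$ is its largest root-mean-square row norm,
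$$\max_v\Big(\frac1d\sum_{a,u}(S^a_{vu})^2\Big)^{1/2}.$$

The scale is at most $\max_a\|S^a\|$. It equals one for an orthogonal tuple, and is $1+o(1)$ with high probability at the sparse initialisation of [1]. Bounding it places no restriction on $L$ or $R$.

**Definition 3.3 (Capacity).** The *capacity* $\operatorname{cap}(G)$ is the largest $n$ such that every normalised target of width $n$ is emulated by some tuple supported on $G$. We write $\operatorname{cap}_\kappa(G)$ when that tuple must have scale at most $\kappa$.

Smaller targets are then emulated too, by padding with zeros. Multiplying $A$ and $S$ by the same scalar preserves (1), so normalisation matters only when the scale is restricted.

## 4 Emulation by sparse linear CDEs

### 4.1 Introduction

This section states a construction for random masks, two obstructions, and bounds for freely chosen masks. Table 1 summarises the consequences, and Appendix A contains the proofs. Throughout, $C$ denotes an absolute constant whose value may change.

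### 4.2 Random masks with few channels

**Theorem 4.1.** *There are an absolute constant $\kappa_0\ge2$ and a constant $c=c(\epsilon)>0$ such that, with high probability, Bernoulli masks satisfy*
$$\operatorname{cap}_{\kappa_0}(G)\ \ge\ \Big\lfloor c\,\max\big\{k,\ (k/d)^{(1+\epsilon)/(2\epsilon)}\big\}\Big\rfloor .$$

The construction stores the target state in $2n$ hub units. Trees leaving the hubs record the letters just read, and trees entering the hubs anticipate the letters to come. A mask edge between the two forests then determines a pair of hubs and a whole word of length $O(1/\epsilon)$. Its weight can be devoted to that word alone.

For fixed $d$ the bound has order $\sqrt{Nk}$. The next theorem shows that this is optimal.

**Theorem 4.2.** *Let $G$ be any masks with $P\ge1$ entries in total, and with between $K_-$ and $K_+$ entries in each row of each mask. Then*
$$K_-\ \le\ \operatorname{cap}(G)\ \le\ \min\Big\{\sqrt{P/(d-1)},\ \ K_++N\sqrt{2/d}\Big\}.$$

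For Bernoulli masks, Chernoff's inequality gives $K_\pm=(1+o(1))k$ and $P=(1+o(1))dNk$ with high probability. Hence, with unrestricted weights,
$$\operatorname{cap}(G)=\begin{cases}\Theta\big(N^{(1+\epsilon)/2}\big)&\text{if }d\text{ is fixed},\\(1+o(1))N^\epsilon&\text{if }d/N^{2-2\epsilon}\to\infty .\end{cases}$$

### 4.3 Random masks with many channels

The trees of Theorem 4.1 help only when a unit has more edges per channel than there are channels. At bounded scale, no construction avoids this requirement by more than a constant factor. For an orthogonal target, define
$$\mu(A)=\max_{\|x\|=\|y\|=1}\frac1d\sum_a\langle y,A^ax\rangle^2 .$$

**Theorem 4.3.** *Let $A$ be an orthogonal target of width $n\le N$, chosen independently of the Bernoulli masks $G$. Put $\theta=k\mu(A)+C\sqrt{k/d}$. With high probability, for all $\kappa>0$, all $S$ of scale at most $\kappa$ supported on $G$, and all $L,R,m$,*
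$$\Big|\frac1{nd^m}\sum_{|w|=m}\operatorname{tr}\big(A_w^\top LS_wR\big)\Big|\ \le\ (4N)^{1/4}\|L\|\|R\|\,(2\kappa^2\theta)^{m/2}.\tag{2}$$
*Consequently, if $\kappa\ge1$ and $d\ge C\kappa^4k$, then $\operatorname{cap}_\kappa(G)\le C\kappa^2k$ with high probability.*

The left side of (2) measures the correlation between the level-$m$ signature coefficients of the two models. It equals one under emulation. When $2\kappa^2\theta<1$ it decays exponentially in $m$, however the weights are trained.

### 4.4 Arbitrary masks

One might try to escape Theorem 4.3 by designing or learning the masks. This helps, but at bounded scale it carries a large cost in width.

**Theorem 4.4.** *Let $k,d\ge2$ and $m\ge0$ be integers, and let $\kappa>1$.*

*(a) If $n\le k^{m+1}$, there are masks of width at most $4n(dk)^m$, with at most $k$ entries in each row of each mask, such that $\operatorname{cap}_\kappa(G)\ge n$.*

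*(b) If $m\ge1$ and $n\ge(C_0\kappa^2k)^m\log(5d)$, where $C_0=1536$, there is an orthogonal target of width $n$ with the following property. Every tuple that emulates it, has scale at most $\kappa$, and has at most $k$ non-zero entries in each row of each matrix, has width*
$$N\ \ge\ \Big(\frac d{C_0\kappa^2k}\Big)^m .$$

In (a) the masks do not depend on the target, whereas in (b) they may. Both bounds contain the factor $d^m$, the number of words of length $m$.

**Corollary 4.5.** *Fix $\kappa>1$ and take $d=n$. Let $N$ be the least width at which every normalised target of width $n$ has an emulator of scale at most $\kappa$ obeying a given per-row budget.*

*(a) For a fixed budget $k\ge2$, we have $N=n^{\Theta(\log n)}$.*

*(b) For the budget $N^\epsilon$ and all large $n$, we have $n^{1/\sqrt\epsilon-1}\le N\le\lceil n^{1/\sqrt\epsilon+2}\rceil$.*

**Table 1: Width needed to emulate every normalised dense model of width $n$.** "Bounded scale" means scale at most a fixed $\kappa\ge\kappa_0$. The Bernoulli rows hold with high probability. Constants in $\Theta$ may depend on the quantities held fixed.

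| Masks | Channels | Weights | Width $N$ |
|---|---|---|---|
| Bernoulli | $d$ fixed | unrestricted or bounded scale | $\Theta(n^{2/(1+\epsilon)})$ |
| Bernoulli | $d=n$ | bounded scale | $\Theta(n^{1/\epsilon})$ |
| Best with at most $N^\epsilon$ entries per row | $d=n$ | bounded scale | $n^{1/\sqrt\epsilon+O(1)}$ |
| Best with at most $k$ entries per row, $k\ge2$ fixed | $d=n$ | bounded scale | $n^{\Theta(\log n)}$ |

## 5 Limitations and future work

The capacity of Bernoulli masks is not determined when $d\to\infty$ with $d\ll k$. We also do not know whether the scale assumption can be removed from Theorem 4.4(b), or from Theorem 4.3 outside the range covered by Theorem 4.2. The per-row budget in Theorem 4.4(b) is essential, since a budget on the total number of entries could be spent on one dense block. The results concern worst-case targets and the existence of weights, and make no claim about training.

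Emulation is exact in real arithmetic, but the emulator may have unstable modes that do not affect its output. This cannot always be avoided. With high probability, a Bernoulli mask $G^1$ has at most $2k$ loops and at most $2k^2$ edges on two-cycles. Suppose $\|S^1\|\le\Lambda$ and all eigenvalues $\lambda$ of $S^1$ have $\operatorname{Re}\lambda\le0$. Then
$$\sum(\operatorname{Im}\lambda)^2=\sum(\operatorname{Re}\lambda)^2-\operatorname{tr}\big((S^1)^2\big)\le(\operatorname{tr}S^1)^2+2k^2\Lambda^2\le6k^2\Lambda^2 .$$
Under emulation, the spectrum of $S^1$ contains that of $A^1$ with multiplicity, by the first paragraph of Appendix A.3. A target whose $A^1$ has eigenvalues $\pm\mathrm i$ therefore needs $n\le6k^2\Lambda^2$. For bounded $\Lambda$ and $\epsilon<1/3$, this is far below $\sqrt{Nk}$. It would be useful to determine the stable capacity when a trainable diagonal is added to the masks.

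## 6 Conclusion

For a fixed number of channels, a random sparse SLiCE reproduces every dense linear CDE with a constant-factor overhead in parameters. For as many channels as target dimensions, and weights of bounded scale, the overhead is polynomial for random masks with $N^\epsilon$ entries per row. It is quasi-polynomial for the best masks with a constant number of entries per row. Maximal probabilistic expressivity does not detect this dependence on the number of channels.

## Appendix A: Proofs

### A.1 Introduction

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use the following facts.

**(F1)** [9] There is an absolute $c_K\in(0,1]$ such that, for every $n$, some $n$-dimensional subspace of $\mathbb R^{2n}$ consists of vectors with $\|y\|_1\ge c_K\sqrt{2n}\,\|y\|_2$.

**(F2)** [16] Let $B$ be an $N\times N$ matrix with i.i.d. centred entries, and let $1\le h\le2\log N$. Then $\mathbb E\|B\|^h\le C^h\big(\mathbb E\max_v\|B_{v\cdot}\|_2^h+\mathbb E\max_u\|B_{\cdot u}\|_2^h\big)$.

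**(F3)** [17, Chapter 15] For independent $Y_u\ge0$ and integers $j\ge1$, we have $\|\sum Y_u\|_{L^j}\le2\sum\mathbb EY_u+Cj\|\max Y_u\|_{L^j}$.

**(F4)** [18, Chapter 4] The unit sphere of $\mathbb R^q$ has a $1/2$-net of size at most $5^q$ and a $1/4$-net of size at most $9^q$. The norm of a linear map is at most twice its maximum on a $1/2$-net. The norm of a bilinear map is at most twice its maximum on a pair of $1/4$-nets.

**(F5)** A coordinate $\xi$ of a uniform unit vector in $\mathbb R^q$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/q)$. Hence $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(2q)}$ and $\mathbb Ee^{q\xi^2/4}\le\sqrt2$.

For a tuple $S$, let $Q=Q(S)$ be the matrix with entries $Q_{vu}=\frac1d\sum_a(S^a_{vu})^2$. Scale at most $\kappa$ means $Q\mathbf 1\le\kappa^2\mathbf 1$ entrywise. A *rescaling* replaces each $S^a$ by $\Delta S^a\Delta^{-1}$, for a positive diagonal $\Delta$. It preserves supports and emulation, and replaces $Q$ by $\Delta^2Q\Delta^{-2}$.

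**Lemma A.1.** *(a) If $Q$ has spectral radius below $\kappa^2$, some rescaling of $S$ has scale at most $\kappa$.*

*(b) If $S$ has scale at most $\kappa$, some rescaling $\tilde S$, with $\|\Delta\|\|\Delta^{-1}\|\le(4N)^{1/4}$, has $\|Q(\tilde S)\|\le2\kappa^2$.*

*Proof.* (a) The positive vector $x=\sum_{j\ge0}\kappa^{-2j}Q^j\mathbf 1$ satisfies $Qx\le\kappa^2x$. Take $\Delta^{-2}=\operatorname{diag}(x)$.

(b) Put $x=\sum_{j\ge0}(Q/2\kappa^2)^j\mathbf 1$ and $y=\sum_{j\ge0}(Q^\top/2\kappa^2)^j\mathbf 1$. The entries of $x$ lie in $[1,2]$. Since $\mathbf 1^\top y=\mathbf 1^\top x$, those of $y$ lie in $[1,2N]$. Also $Qx\le2\kappa^2x$ and $Q^\top y\le2\kappa^2y$.

Take $\Delta^4=\operatorname{diag}(y_v/x_v)$ and $z_v=\sqrt{x_vy_v}$. Then $Q(\tilde S)z\le2\kappa^2z$ and $Q(\tilde S)^\top z\le2\kappa^2z$, so Schur's test gives the norm bound. ∎

**Lemma A.2.** *Let $\eta=c_K^2/4$. For every $n$ there is $F\in\mathbb R^{2n\times n}$, with rows $f_1,\dots,f_{2n}$ and $F^\top F=I$, with the following property. If $W\subseteq[2n]$ omits at most $2\eta n$ indices, $\|B\|\le1$, and $j\in[2n]$, then*
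$$f_jB=\sum_{i\in W}\beta_if_i\quad\text{for some }\beta\text{ with }\|\beta\|_2^2\le1/\eta .$$

*Proof.* Let the columns of $F$ be an orthonormal basis of the subspace in (F1). For $y=Fx$,
$$c_K\sqrt{2n}\,\|x\|_2\le\|y\|_1\le\sqrt{2n}\,\|y_W\|_2+\sqrt{2\eta n}\,\|x\|_2 .$$
So the submatrix $F_W$ has least singular value at least $\sqrt\eta$. Since $\|f_jB\|_2\le1$, we may take $\beta=f_jBF_W^+$, where $F_W^+$ is the pseudoinverse. ∎

If each index is omitted from $W$ independently with probability at most $\eta/2$, Hoeffding's inequality gives
$$\mathbb P(W\text{ omits more than }2\eta n\text{ indices})\le e^{-\eta^2n}.\tag{3}$$

### A.2 Proof of Theorem 4.1

Take $\kappa_0=\eta^{-1/2}$. We treat the two terms of the maximum separately. All events below depend only on the masks.

**The bound $n=\lfloor ck\rfloor$.** Partition $[N]$ into $2n$ classes, each of size at least $N/(4n)$. A given vertex receives no $a$-edge from a given class with probability at most $e^{-k/(4n)}$, which is at most $\eta/2$ for small $c$. By (3) and a union bound, with high probability every vertex receives $a$-edges from all but $2\eta n$ classes, for every $a$.

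Let row $v$ of $R$ be $f_j$, where $j$ is the class of $v$. Apply Lemma A.2 to $f_jA^a$, and place $\beta_i$ on one $a$-edge from class $i$ to $v$. Then $S^aR=RA^a$, and every row of $S^a$ has norm at most $\kappa_0$. Any left inverse $L$ of $R$ gives (1).

**The bound $n=\lfloor c(k/d)^\alpha\rfloor$, where $\alpha=(1+\epsilon)/(2\epsilon)$.** We may assume $(k/d)^\alpha\ge k$, so that $d\le k$ and $n\ge\lfloor ck\rfloor$. Set
$$r=\lfloor\alpha\rfloor,\quad m=2r+1,\quad s=\Big\lceil\sqrt{p^{-1}\log(2/\eta)}\Big\rceil,\quad s_t=\min\big\{s,\lfloor k/32\rfloor^t\big\}.$$
Since $\epsilon r>(1-\epsilon)/2$, we have $s_r=s$ for large $N$. Also $ps\le1$ for large $N$. Because $nd^r\le ck^\alpha=c\sqrt{Nk}$, choosing $c$ small ensures
$$4(r+1)\,n\,s\,d^r\le N/8.\tag{4}$$

Reserve $2n(r+1)$ vertices $o_{j,t}$, for $j\in[2n]$ and $r<t\le m$, and call them *roots*. The roots $o_{j,m}$ are the *hubs*. The other roots serve only to define the readout. Split the remaining vertices into sets $V^+$ and $V^-$, each of size at least $N/4$.

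*Step 1: the outgoing forest.* Put $P_{i,\emptyset}=\{o_{i,m}\}$. For words $x$ with $1\le|x|\le r$, we construct disjoint sets $P_{i,x}\subseteq V^+$ of size $s_{|x|}$. Each vertex of $P_{i,ax}$ will have one designated $a$-edge coming from $P_{i,x}$.

Build the sets one at a time, in order of word length. To build $P_{i,ax}$, reveal the $a$-edges from $P_{i,x}$ to the unused vertices of $V^+$. These edges have not been revealed before. By (4), at least $N/8$ vertices are unused. Each receives such an edge independently with probability $1-(1-p)^{s_{|x|}}\ge ps_{|x|}/2$.

By Chernoff's inequality, with probability at least $1-e^{-k/128}$, at least $ks_{|x|}/32\ge s_{|x|+1}$ of them receive one. Choose $s_{|x|+1}$ of these vertices, and one edge for each.

*Step 2: the incoming forest.* Put $P'_{o,\emptyset}=\{o\}$ for each root $o$. The same procedure with edges reversed gives disjoint sets $P'_{o,y}\subseteq V^-$ of size $s_{|y|}$, for $1\le|y|\le r$. Each vertex of $P'_{o,ya}$ has one designated $a$-edge going into $P'_{o,y}$. Steps 1 and 2 build at most $N$ sets, so both succeed with high probability.

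*Step 3: bridges.* No edge from $V^+$ to $V^-$ has yet been revealed. Write a word of length $m$ as $w=yax$, with $|x|=|y|=r$. For a root $o$, let $W_{o,w}$ be the set of $i$ for which some $a$-edge goes from $P_{i,x}$ to $P'_{o,y}$.

Each $i$ is omitted independently with probability $(1-p)^{s^2}\le\eta/2$. There are at most $Nk^m$ pairs $(o,w)$. By (3), with high probability every $W_{o,w}$ omits at most $2\eta n$ indices.

For each $i\in W_{o,w}$, select one such edge and call it the *bridge* of $(o,w,i)$. The label and endpoints of a bridge determine $(o,w,i)$. Different bridges are therefore different parameters of $S$.

*Step 4: weights.* Let $A$ be any normalised target, and let $w^{(t)}$ be the suffix of $w$ of length $t$. For $|w|=m$ and $r<t\le m$, Lemma A.2 gives a $2n\times2n$ matrix $M_{t,w}$ with
$$M_{t,w}F=FA_{w^{(t)}} .$$
Its row $j$ is supported on $W_{o_{j,t},w}$ and has squared norm at most $1/\eta$. Give the bridge of $(o_{j,t},w,i)$ the weight $(M_{t,w})_{ji}$. Give designated edges weight one, and all other edges weight zero.

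Place the roots in layer $0$, the sets $P_{i,x}$ in layer $|x|$, and the sets $P'_{o,y}$ in layer $m-|y|$ modulo $m$. Every edge of non-zero weight advances one layer modulo $m$. Along designated edges, a bridge extends backwards to a hub in exactly one way, and forwards to a root in exactly one way.

Let $E_t\in\mathbb R^{N\times2n}$ have columns $e_{o_{j,t}}$, and put $R=E_mF$. For $|w|=m$, the preceding description gives $S_wE_m=\sum_tE_tM_{t,w}$. Hence
$$S_wR=RA_w+\sum_{r<t<m}E_tFA_{w^{(t)}}.\tag{5}$$

*Step 5: the readout.* Define
$$Le_v=\begin{cases}A_xf_i^\top/s_{|x|}&\text{if }v\in P_{i,x},\ 0\le|x|\le r,\\F^\top E_t^\top(S^1)^{m-t}e_v&\text{if }v\text{ is in layer }t,\ r<t<m,\\0&\text{otherwise.}\end{cases}$$

If $|x|\le r$, then $S_xe_{o_{i,m}}$ is the indicator vector of $P_{i,x}$. So $LS_xR=A_x\sum_if_i^\top f_i=A_x$.

If $r<|x|=t<m$, the columns of $S_xR$ are supported in layer $t$. Applying (5) to the word $1^{m-t}x$ gives $LS_xR=F^\top FA_x=A_x$.

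The last sum in (5) is annihilated by $L$ and by every $S^a$, since the roots other than hubs have no outgoing edges of non-zero weight. Thus $LS_xS_wR=LS_xRA_w$ for every $x$ and every $w$ of length $m$. Induction on word length proves (1).

*Step 6: the scale.* The hub-to-hub block of $Q^m$ has row sums $d^{-m}\sum_{w,i}(M_{m,w})_{ji}^2\le1/\eta$. Every long walk of non-zero weight consists of hub-to-hub walks of length $m$, together with two end pieces of length at most $m$. So $Q$ has spectral radius at most $\eta^{-1/m}<\kappa_0^2$, and Lemma A.1(a) completes the proof. ∎

### A.3 Proof of Theorem 4.2

Suppose $S$ emulates $A$. Let $U$ be the span of the columns of all $S_wR$, and let $\pi=L|_U$. By (1), $U$ is invariant under each $S^a$, the map $\pi:U\to\mathbb R^n$ is onto, and $\pi S^a=A^a\pi$ on $U$. Thus $A$ is a quotient of a subrepresentation of $S$.

By Hilbert's basis theorem, (1) defines an algebraic set of quadruples $(S,A,L,R)$. The sets below are therefore semialgebraic. We use that projections do not increase dimension, and that the dimension of a set is at most that of its image plus that of its largest fibre [19].

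**The lower bound.** Let $n=K_-$, and let $R$ be an $N\times n$ Vandermonde matrix with distinct nodes. Any $n$ of its rows form a basis. So $S^aR=RA^a$ can be solved row by row on $G^a$. Take $L$ to be a left inverse of $R$.

**The first upper bound.** Let $n=\operatorname{cap}(G)$, which we may assume is positive. By homogeneity, every target of width $n$ is emulated. Since $d\ge2$, the targets generating the full matrix algebra form a non-empty open set, of dimension $dn^2$.

Each such target is a composition factor of any tuple emulating it. By the Jordan–Hölder theorem, those emulated by one $S$ lie in finitely many similarity classes, each of dimension at most $n^2$. Since $S$ has $P$ parameters, $dn^2\le P+n^2$.

**The second upper bound.** For a subspace $U\subseteq\mathbb R^N$ and a linear surjection $\pi:U\to\mathbb R^n$, define the linear space
$$\mathcal B_a(U,\pi)=\{B:\text{ some }S\text{ supported on }G^a\text{ has }SU\subseteq U\text{ and }\pi S=B\pi\text{ on }U\}.$$
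We claim that
$$\dim\mathcal B_a(U,\pi)\le n(n+K_+)/2.\tag{6}$$

Assume this for now. The pairs $(U,\pi)$ with $\dim U=u\ge n$ form a set of dimension $u(N-u)+un\le N^2$. Every target lies in $\prod_a\mathcal B_a(U,\pi)$ for some pair. Hence $dn^2\le N^2+dn(n+K_+)/2$, that is, $n(n-K_+)\le2N^2/d$. The stated bound follows.

To prove (6), write $\mathcal B=\mathcal B_a(U,\pi)$ and $q=\dim\mathcal B$. Choose the matrix $S=S(B)$ linearly in $B$. Choose also an extension $L$ of $\pi$ and a right inverse $R$ of $\pi$. For $B_1,\dots,B_m\in\mathcal B$,
$$x^\top B_1\cdots B_my=x^\top LS(B_1)\cdots S(B_m)Ry .\tag{7}$$
Expanding over walks in $G^a$ writes (7) as a sum of at most $NK_+^m$ terms. Each term is a product of one linear form in each of $x,B_1,\dots,B_m,y$.

Let $X=\operatorname{diag}(z^{ni})_{i\in[n]}$ and $Y=\operatorname{diag}(z^i)_{i\in[n]}$. The exponents $ni+j$, for $(i,j)\in[n]^2$, are distinct. Gaussian elimination in their order gives a set $\Omega\subseteq[n]^2$ of size $q$ and a basis $(B_\nu)_{\nu\in\Omega}$ of $\mathcal B$ with the following property. After multiplication by a suitable power of $z$, the matrix $XB_\nu Y$ tends to the matrix unit at position $\nu$ as $z\to0$. The exponents $-i-nj$ likewise give a set $\Omega'$ of size $q$ and a basis $(B'_\nu)_{\nu\in\Omega'}$ with this property for $Y^{-1}B'_\nu X^{-1}$.

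For odd $m$, arrange the numbers
$$e_i^\top XB_{\nu_1}B'_{\nu_2}B_{\nu_3}\cdots B_{\nu_m}Ye_j$$
in a matrix with rows indexed by $(\nu_1,\nu_3,\dots,\nu_m)$ and columns by $(i,\nu_2,\nu_4,\dots,\nu_{m-1},j)$. By (7), its rank is at most $NK_+^m$.

Insert $YY^{-1}$ and $X^{-1}X$ alternately between the factors, rescale rows and columns by powers of $z$, and let $z\to0$. The rank cannot increase. The limit has one non-zero entry for each sequence $i_0,\dots,i_m$ whose consecutive pairs lie alternately in $\Omega$ and $\Omega'$. Each sequence is determined by its row index, and also by its column index. The rank of the limit therefore equals the number of sequences.

Let $J$ be the $0/1$ matrix of $\Omega\cap(\Omega')^\top$. It has at least $2q-n^2$ ones, so $\|J\|\ge(2q-n^2)/n$. The number of sequences is at least $\mathbf 1^\top(JJ^\top)^{(m-1)/2}J\mathbf 1\ge\|J\|^m$. Thus $\|J\|^m\le NK_+^m$ for all odd $m$. So $\|J\|\le K_+$, which gives (6). ∎

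### A.4 Proof of Theorem 4.3

**Lemma A.3.** *For Bernoulli masks and a fixed orthogonal target of width $n\le N$, with high probability*
$$B=\sum_a(G^a-p\mathbf 1\mathbf 1^\top)\otimes A^a\otimes A^a\quad\text{satisfies}\quad\|B\|\le C\sqrt{dk}.$$

*Proof.* Let $B_0=\sum_a(G^a-p\mathbf 1\mathbf 1^\top)$ and $j=\lfloor\log N\rfloor$. Expand $\mathbb E\operatorname{tr}(BB^\top)^j$. Each term is a joint moment of independent centred Bernoulli variables, times the trace of an orthogonal matrix of size $n^2$. For $p\le1/2$, all these moments are non-negative. Hence
$$\mathbb E\|B\|^{2j}\le n^2\,\mathbb E\operatorname{tr}(B_0B_0^\top)^j\le N^3\,\mathbb E\|B_0\|^{2j}.$$

The entries of $B_0$ are i.i.d. centred $\mathrm{Bin}(d,p)$ variables. Let $b_1,\dots,b_N$ be one row, and put $Z=\sum_ub_u^2$. Bernstein's inequality gives
$$\|\max_ub_u^2\|_{L^j}\le N^{1/j}\|b_1\|_{L^{2j}}^2\le C(jdp+j^2).$$
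By (F3), $\|Z\|_{L^j}\le2dk+C(j^2dk/N+j^3)\le3dk$ for large $N$. By (F2), $\mathbb E\|B\|^{2j}\le2N^4(Cdk)^j$. Markov's inequality proves the lemma, with a larger constant. ∎

**Proof of (2).** Work on the event of Lemma A.3. Put $\mathcal T=\frac1d\sum_aS^a\otimes A^a$ and $\iota=n^{-1/2}\sum_ie_i\otimes e_i$. Then
$$\frac1{nd^m}\sum_{|w|=m}\operatorname{tr}(A_w^\top LS_wR)=\iota^\top(L\otimes I)\,\mathcal T^m(R\otimes I)\,\iota.\tag{8}$$
By Lemma A.1(b), it suffices to show that $\|\mathcal T\|^2\le2\kappa^2\theta$ whenever $S$ is supported on $G$ and $\|Q(S)\|\le2\kappa^2$.

Let $x=(x_u)$ and $y=(y_v)$ be unit vectors in $(\mathbb R^n)^N$. By continuity, we may assume that no block vanishes. The Cauchy–Schwarz inequality gives
$$\langle y,\mathcal Tx\rangle^2\le\Big(\sum_{v,u}Q_{vu}\|y_v\|\|x_u\|\Big)\Big(\frac1d\sum_{a,v,u}G^a_{vu}\frac{\langle y_v,A^ax_u\rangle^2}{\|y_v\|\|x_u\|}\Big).$$
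The first factor is at most $2\kappa^2$. The second no longer involves the weights.

The vectors $X=(x_u\otimes x_u/\|x_u\|)_u$ and $Y=(y_v\otimes y_v/\|y_v\|)_v$ have norm one. Writing $G^a_{vu}=(G^a_{vu}-p)+p$ bounds the second factor by
$$\frac{\langle Y,BX\rangle}d+p\,\mu(A)\sum_v\|y_v\|\sum_u\|x_u\|\ \le\ C\sqrt{k/d}+k\mu(A)=\theta .$$
This proves (2).

**The capacity bound.** Draw the $A^a$ independently from Haar measure on the orthogonal group. For fixed unit vectors $x,y$, (F5) gives
$$\mathbb P\Big(\sum_a\langle y,A^ax\rangle^2\ge\frac{20(n+d)}n\Big)\le2^{d/2}e^{-5(n+d)}<81^{-n}.$$
Apply (F4) to the bilinear map $(x,y)\mapsto(\langle y,A^ax\rangle)_a\in\mathbb R^d$. It follows that some orthogonal target has $\mu(A)\le80(1/n+1/d)$.

Fix such a target with $n=\lceil C\kappa^2k\rceil$. If $n>N$, it cannot be emulated. Otherwise, for $C$ large and $d\ge C\kappa^4k$, we have $2\kappa^2\theta\le1/2$. The right side of (2) then tends to zero as $m\to\infty$, whereas emulation makes the left side equal to one. ∎

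### A.5 Proof of Theorem 4.4

**Part (a).** For $0\le t\le m$, partition $[n]$ into consecutive intervals of length $k^{m+1-t}$, the last possibly shorter. This partition $\mathcal I_t$ has at most $k^t$ parts.

Create a vertex $(j,y,J)$ for each $j\in[n]$, each word $y$ with $|y|\le m$, and each $J\in\mathcal I_{|y|}$. Call $(j,\emptyset,[n])$ hub $j$. Create also a vertex $(i,x)$ for each $i\in[n]$ and each word $x$ with $1\le|x|\le m$, and let $(i,\emptyset)$ denote hub $i$. There are at most $2n(dk)^m+2nd^m\le4n(dk)^m$ vertices.

Use the following $a$-edges:

- from hub $i$ to $(j,y,J)$, when $|y|=m$ and $i\in J$, with weight $(A_{ya})_{ji}$;
- from $(j,ya,J)$ to $(j,y,J')$, when $J\subseteq J'$, with weight one;
- from $(i,x)$ to $(i,ax)$, when $|x|<m$, with weight one.

Each vertex receives at most $k$ edges with each label. Let $R$ be the inclusion of the hubs. Put $Le_{(i,x)}=A_xe_i$, and let $L$ vanish on all other vertices.

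Then $LS_xR=A_x$ for $|x|\le m$, and $S_wR=RA_w$ for $|w|=m+1$. This gives (1). For normalised $A$, the hub-to-hub block of $Q^{m+1}$ has row sums at most one. As in Step 6 above, $Q$ has spectral radius at most one, and Lemma A.1(a) applies. ∎

Part (b) needs a target for which no pair of vectors is strongly correlated through many words.

**Lemma A.4.** *Let $q,\sigma,m\ge1$ be integers with $\sigma\log(5d^m)\le q$. There are orthogonal $q\times q$ matrices $O_t^a$, for $t\in[m]$ and $a\in[d]$, with the following property. Writing $O_w=O_1^{a_1}\cdots O_t^{a_t}$ for $w=a_1\cdots a_t$, we have*
$$\Big\|\sum_{|w|=t}\gamma_wO_w\Big\|\le16^t\|\gamma\|_2$$
*for all $t\le m$ and all $\gamma$ with at most $\sigma$ non-zero entries.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Keep the earlier matrices fixed, and draw the $O_t^a$ independently from Haar measure.

For a unit vector $\gamma$ with at most $\sigma$ non-zero entries, write $\sum_w\gamma_wO_w=\sum_aD_aO_t^a$, where $D_a=\sum_{|w'|=t-1}\gamma_{w'a}O_{w'}$. By induction, $\sum_a\|D_a\|^2\le16^{2(t-1)}$. For fixed unit vectors $x,y$, independence and (F5) give
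$$\mathbb P\Big(\Big|\sum_a\langle y,D_aO_t^ax\rangle\Big|\ge4\cdot16^{t-1}\Big)\le2e^{-8q}.$$

Take $1/4$-nets for $x$ and $y$. For $\gamma$, take a $1/2$-net on each support of size $\min(\sigma,d^t)$. There are at most $81^q(5d^m)^\sigma\le81^qe^q$ triples, and $2\cdot81^qe^{-7q}<1$. So some choice of the $O_t^a$ keeps all these sums below $4\cdot16^{t-1}$ in absolute value. By (F4), passing from the nets to all vectors costs a factor of four. ∎

**Part (b).** Put $\Gamma=256\kappa^2k$, $\sigma=\lceil2\Gamma^m\rceil\le3\Gamma^m$, and $q=\lfloor n/m\rfloor$. Since $6^m\ge6m^2$, the hypothesis gives $n/m\ge2\sigma\log(5d^m)$. Hence Lemma A.4 applies.

Let $A^a$ be the block-cyclic matrix whose block $(t,t+1)$ is $O_t^a$, with indices modulo $m$. Add an identity block to reach width $n$. This target is orthogonal. For $|w|=m$, the matrix $A_w$ is block-diagonal with first block $O_w$.

Suppose $S$ emulates $A$. Let $L_1$ consist of the first $q$ rows of $L$, and $R_1$ of the first $q$ columns of $R$. For words $w_1,\dots,w_\ell$ of length $m$,
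$$L_1S_{w_1}\cdots S_{w_\ell}R_1=O_{w_1}\cdots O_{w_\ell}.$$
Put $\mathcal T=d^{-m}\sum_{|w|=m}S_w\otimes O_w$. As in (8), a fixed linear functional takes the value one on every power of $\mathcal T$. So $\mathcal T$ has operator norm at least one with respect to the norm $\max_u\|x_u\|_2$ on $(\mathbb R^q)^N$.

There are therefore vectors $x_u$ of norm at most one, a unit vector $y$, and a vertex $v$ such that
$$1\le d^{-m}\sum_{|w|=m}\ \sum_{\rho}S(\rho)\,\langle y,O_wx_{u(\rho)}\rangle .$$
Here $\rho$ ranges over the walks of non-zero weight contributing to row $v$ of $S_w$. Its weight $S(\rho)$ is the product of its edge weights, and $u(\rho)$ is its starting vertex.

Each word has at most $k^m$ such walks. Moreover, $d^{-m}\sum_{w,\rho}S(\rho)^2=(Q^m\mathbf 1)_v\le\kappa^{2m}$. The Cauchy–Schwarz inequality gives
$$1\le(\kappa^2k)^m\,d^{-m}\sum_{|w|=m}\max_u\langle y,O_wx_u\rangle^2.\tag{9}$$

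Fix $u$. By Lemma A.4 and duality, any collection of at most $\sigma$ of the numbers $\langle y,O_wx_u\rangle^2$ has sum at most $256^m$. So fewer than $\sigma$ of them exceed $256^m/\sigma$, and those that do have sum at most $256^m$. Summing over the $N$ choices of $u$ yields
$$\sum_w\max_u\langle y,O_wx_u\rangle^2\le256^m\Big(\frac{d^m}\sigma+N\Big).$$
By (9), $1\le\Gamma^m/\sigma+\Gamma^mN/d^m\le\tfrac12+\Gamma^mN/d^m$. Hence $N\ge\tfrac12(d/\Gamma)^m\ge\big(d/(6\Gamma)\big)^m$. ∎

### A.6 Proof of Corollary 4.5

Take $d=n$. Theorem 4.4(a), with $m=\lceil\log n/\log k\rceil-1$, shows that width
$$4n^{2+\log n/\log k}\tag{10}$$
suffices.

For the lower bound, let $m=\lfloor(\log n-\log\log5n)/\log(C_0\kappa^2k)\rfloor$. If $m\ge1$, then $(C_0\kappa^2k)^m\le n$, so Theorem 4.4(b) gives $N\ge n^{m-1}$. This inequality is trivial if $m=0$. Thus
$$\frac{\log N}{\log n}\ \ge\ \frac{\log n-\log\log5n}{\log(C_0\kappa^2k)}-2.\tag{11}$$
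For fixed $k$, (10) and (11) prove (a).

For (b), write $N=n^\nu$ with $\nu\ge1$, and take $k=\lfloor N^\epsilon\rfloor$. Then (11) gives $\nu(\nu+2)\ge(1-o(1))/\epsilon$. So $(\nu+1)^2\ge1/\epsilon$ for large $n$.

Conversely, take $\nu=\epsilon^{-1/2}+2$ and $N=\lceil n^\nu\rceil$. The quantity (10) is $n^{2+1/(\epsilon\nu)+o(1)}$. This is below $N$ for large $n$, because $1/(\epsilon\nu)<\epsilon^{-1/2}$. Padding the emulator with unused units completes the proof. ∎
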